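# Local linear regression for a growing number of circular predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the von Mises local linear smoother on the $d$-dimensional torus when $d$ may increase with the sample size. We assume that the kernel concentrates, that its radius is at least of the order of the nearest neighbour distance, and that the model is locally regular uniformly in $d$. We obtain the conditional bias, a necessary and sufficient condition for the classical formula for the conditional variance, and the limit of that variance in two ranges where the formula fails. For diverging $d$ and a non-degenerate Hessian trace, we show that the classical choice of concentration can be suboptimal, and we identify the optimal one in that case.

*MSC:* 62G08, 62G20, 60B20

## 1. Introduction

Directions and times of day are recorded as angles, and a vector of $d$ angles is a point of the $d$-dimensional torus. Predictors of this type include wind directions at a network of stations and dihedral angles along a protein chain. In such examples $d$ increases with every station or residue that is added.

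Di Marzio et al. (2009) carried the local linear theory of Ruppert and Wand (1994) over to the torus. Their main result, Theorem 2, expands the conditional mean squared error for fixed $d$, and their simulations show that the approximation deteriorates as $d$ increases. Later work treats other kernels (Tsuruta and Sagae, 2017), local likelihood (Alonso-Pena et al., 2022) and metric-space responses (Im and Jeon, 2026), again in fixed dimension. For euclidean predictors, Lafferty and Wasserman (2008) allow $d=O(\log n/\log\log n)$. They use compactly supported kernels and a bounded number of relevant variables, and their expansions are of the classical type.

Sums of kernel weights in high dimension behave like the partition function of the random energy model (Derrida, 1981). Bovier et al. (2002) and Ben Arous et al. (2005) showed that such sums have two critical points, with stable limits. This idea was applied to density estimation by Biroli and Mézard (2024), and to the local constant smoother by Zavatone-Veth and Pehlevan (2024), with $\log n$ proportional to $d$. We know of no corresponding result for local linear fitting, where the weights also enter a random matrix that has to be inverted.

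In this paper we extend Theorem 2 of Di Marzio et al. (2009) to growing $d$, and find exactly where its variance formula stops being true. The results depend on one number $\alpha$, the squared ratio of the kernel radius to the nearest neighbour distance. We assume that $d/\kappa\to0$, where $\kappa$ is the concentration, that $\alpha$ stays away from zero, and that the other regularity conditions of Definition 2 hold. Then:

- The classical variance formula holds if and only if $(\alpha-2)\sqrt d\to\infty$.
- If $\alpha\to\alpha_0\in(1,2)$, the variance is exponentially smaller than the formula says. After rescaling it has a stable limit law.
- If $\alpha\to\alpha_0\le1$, the formula diverges relative to the noise variance. The true variance is $\{1/\alpha_0-1+o_p(1)\}/d$ times the noise variance, and the classical bias is multiplied by $1/\alpha_0$.

Section 2 gives the assumptions and the behaviour of the kernel weights. Section 3 contains the main theorem and its consequence for optimal smoothing. Section 4 evaluates the results for a model of Di Marzio et al. (2009).

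## 2. Circular kernels in growing dimension

### 2.1. Definitions

Let $Y_i=m(\boldsymbol\Theta_i)+\sigma(\boldsymbol\Theta_i)\varepsilon_i$, $i=1,\dots,n$. The $\boldsymbol\Theta_i$ are i.i.d. with density $f$ on $[0,2\pi)^d$. The $\varepsilon_i$ are i.i.d., independent of the design, with zero mean and unit variance. We estimate $m$ at $\boldsymbol\theta$. Up to a constant factor, the product von Mises kernel gives the weights

$$w_i:=\exp\Big[-\kappa\sum_{j=1}^d\{1-\cos(\Theta_{ij}-\theta_j)\}\Big].$$

All of $d,\kappa,\boldsymbol\theta,f,m,\sigma$ may depend on $n$, and limits are taken as $n\to\infty$. We write $|\cdot|$ for the euclidean norm, $\|\cdot\|$ for the operator norm and $\boldsymbol H_m$ for the Hessian of $m$.

**Definition 1** (*Relative radius*). Define $r>0$ by $nf(\boldsymbol\theta)\pi^{d/2}r^d/\Gamma(1+d/2)=1$, and put

$$\alpha:=\frac{d}{\kappa r^2},\qquad N:=nf(\boldsymbol\theta)\Big(\frac{2\pi}{\kappa}\Big)^{d/2}.$$

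A ball of radius $r$ around $\boldsymbol\theta$ contains about one design point on average, while $d/\kappa$ is approximately the mean squared radius of the kernel.

**Definition 2** (*Regular sequence*). The sequence of problems is regular if $f(\boldsymbol\theta)>0$, $\sigma^2(\boldsymbol\theta)>0$, $m$ is twice continuously differentiable on the torus, and

(i) $d/\kappa\to0$;

(ii) $\liminf\alpha>0$ and $\alpha+d\to\infty$;

(iii) for a constant $C$ and some $L=L_n>0$, we have $\sup f\le C^df(\boldsymbol\theta)$, $\sup\sigma^2\le C\sigma^2(\boldsymbol\theta)$ and $\sup\|\boldsymbol H_m\|\le L$;

(iv) for every fixed $M$,

$$\sup_{|\boldsymbol u|^2\le Md/\kappa}\left\{\left|\frac{f(\boldsymbol\theta+\boldsymbol u)}{f(\boldsymbol\theta)}-1\right|+\left|\frac{\sigma^2(\boldsymbol\theta+\boldsymbol u)}{\sigma^2(\boldsymbol\theta)}-1\right|+\frac{\|\boldsymbol H_m(\boldsymbol\theta+\boldsymbol u)-\boldsymbol H_m(\boldsymbol\theta)\|}{L}\right\}\to0 .$$

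**Remark 1.** Suppose that $d,\boldsymbol\theta,f,m,\sigma$ are fixed. Then (i) and (ii) say that $\kappa\to\infty$ and $n^{-1}\kappa^{d/2}\to0$, which are the conditions of Di Marzio et al. (2009). Conditions (iii) and (iv) follow from continuity of $f$, $\sigma^2$ and $\boldsymbol H_m$.

**Remark 2.** If $f(\boldsymbol\theta)^{1/d}$ stays away from $0$ and $\infty$, then $r^2$ has exact order $dn^{-2/d}$. Since $d/\kappa=\alpha r^2$, conditions (i) and (ii) can be met for every $d\le2\log n/\log\log n$.

### 2.2. Sums of kernel weights

Let $\Pi_1<\Pi_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. The next result is of the type found by Bovier et al. (2002), Ben Arous et al. (2005) and Biroli and Mézard (2024). We prove the version that our assumptions require.

**Theorem 1.** *For a regular sequence, and $k\in\{1,2\}$,*

*(a) $\sum_iw_i^k=Nk^{-d/2}\{\mathsf P(\chi^2_d>kd/\alpha)+o_p(1)\}$.*

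*(b) If $\alpha\to\alpha_0<\infty$, then $\mathrm e^{d/(2\alpha)}\max_iw_i\to\Pi_1^{-1/\alpha_0}$ in distribution. Also $\mathrm e^{kd/(2\alpha)}\sum_iw_i^k\to\sum_j\Pi_j^{-k/\alpha_0}$ in distribution, jointly for those $k$ that exceed $\alpha_0$.*

**Proof.** See Appendix. □

## 3. Local linear regression

### 3.1. Bias and variance with von Mises based kernels

The local linear estimator $\hat m(\boldsymbol\theta;\kappa)$ is the value of $\beta_0$ at the minimum of

$$\sum_{i=1}^nw_i\Big\{Y_i-\beta_0-\sum_{j=1}^d\beta_j\sin(\Theta_{ij}-\theta_j)\Big\}^2 .$$

Let $\mathcal B$ and $\mathcal V$ be its bias and variance given $\boldsymbol\Theta_1,\dots,\boldsymbol\Theta_n$. Under condition (i), the two leading terms of Di Marzio et al. (2009, Theorem 2) satisfy

$$\frac{\mathcal I_1(\kappa)}{2\kappa\mathcal I_0(\kappa)}\operatorname{tr}\boldsymbol H_m(\boldsymbol\theta)\sim\frac{\operatorname{tr}\boldsymbol H_m(\boldsymbol\theta)}{2\kappa},\qquad \left[\frac{\mathcal I_0(2\kappa)}{2\pi\mathcal I_0(\kappa)^2}\right]^d\frac{\sigma^2(\boldsymbol\theta)}{nf(\boldsymbol\theta)}\sim\mathcal V_0:=\frac{\sigma^2(\boldsymbol\theta)}{2^{d/2}N},$$

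where $\mathcal I_j$ is the modified Bessel function. Define the continuous function

$$\varphi(\alpha):=\begin{cases}0,&0<\alpha\le1,\\ \log\alpha+1/\alpha-1,&1\le\alpha\le2,\\ \tfrac12\log(2\alpha/\mathrm e),&\alpha\ge2 .\end{cases}$$

**Theorem 2.** *For a regular sequence, the estimator is uniquely defined with probability tending to one, and the following hold.*

*(a) The conditional bias is*

$$\mathcal B=\max\Big(1,\frac1\alpha\Big)\frac{\operatorname{tr}\boldsymbol H_m(\boldsymbol\theta)}{2\kappa}+o_p\Big(\frac{dL}{\kappa}\Big).$$

*(b) The conditional variance satisfies*

$$\mathcal V/\mathcal V_0=\mathsf P(\chi_d^2>2d/\alpha)+o_p(1).$$

*In particular, $\mathcal V/\mathcal V_0\to1$ in probability if and only if $(\alpha-2)\sqrt d\to\infty$.*

*(c) If $\alpha\to\alpha_0\in(1,2)$, then*

$$\pi d\,\mathrm e^{d\varphi(\alpha)}\frac{\mathcal V}{\sigma^2(\boldsymbol\theta)}\to\sum_{j\ge1}\Pi_j^{-2/\alpha_0}\quad\text{in distribution.}$$

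*(d) If $\alpha\to\alpha_0\in(0,1]$, then*

$$\frac{d\,\mathcal V}{\sigma^2(\boldsymbol\theta)}\to\frac1{\alpha_0}-1\quad\text{in probability.}$$

*(e) If $\alpha\to\alpha_0<\infty$, then $d^{-1}\log\{\mathcal V/\sigma^2(\boldsymbol\theta)\}\to-\varphi(\alpha_0)$ in probability.*

**Proof.** See Appendix. □

**Remark 3.** When $(\alpha-2)\sqrt d\to\infty$, parts (a) and (b) give

$$\mathsf E\big[\{\hat m(\boldsymbol\theta;\kappa)-m(\boldsymbol\theta)\}^2\mid\boldsymbol\Theta_1,\dots,\boldsymbol\Theta_n\big]=\frac{\operatorname{tr}^2\boldsymbol H_m(\boldsymbol\theta)}{4\kappa^2}+\mathcal V_0+o_p\Big(\frac{d^2L^2}{\kappa^2}+\mathcal V_0\Big).$$

For a fixed model this is Theorem 2 of Di Marzio et al. (2009), without differentiability of $f$. In the critical window $(\alpha-2)\sqrt{d/8}\to z\in\mathbb R$, the ratio $\mathcal V/\mathcal V_0$ tends to the standard normal distribution function at $z$.

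**Remark 4.** Part (d) does not hold for local constant fitting. For $\alpha_0<1$, Theorem 1(b) shows that $\sum_iw_i^2/(\sum_iw_i)^2$ has a strictly positive limit in distribution, so the local constant smoother fails to average out the noise. Fitting the $d$ slopes caps the influence of the largest weights, and reduces the variance to order $\sigma^2(\boldsymbol\theta)/d$.

### 3.2. Optimal smoothing

Corollary 1 of Di Marzio et al. (2009) selects the concentration $\kappa_c$ that minimizes $\operatorname{tr}^2\boldsymbol H_m(\boldsymbol\theta)/(4\kappa^2)+\mathcal V_0$. We compare it with the true optimum. Put

$$\mathsf{MSE}:=\mathcal B^2+\mathcal V,\qquad R:=\Big\{\frac{r^2\operatorname{tr}\boldsymbol H_m(\boldsymbol\theta)}{2d}\Big\}^2 .$$

**Corollary 1.** *Let $d\to\infty$, and let the sequence be regular for $\kappa=d/r^2$. Assume that*

$$\liminf\frac{|\operatorname{tr}\boldsymbol H_m(\boldsymbol\theta)|}{dL}>0,\qquad \frac1d\log\frac{\sigma^2(\boldsymbol\theta)}{R}\to\lambda\in[0,\infty).$$

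*Let $\alpha_*\ge1$ solve $\varphi(\alpha_*)=\lambda$, and put $\alpha_c:=\mathrm e^{1+2\lambda}/2$. Then:*

*(a) Every non-random choice of $\kappa$ that gives a regular sequence has $\mathsf{MSE}/R\ge\alpha_*^2-o_p(1)$.*

*(b) Some such choice, with $\alpha\to\alpha_*$, has $\mathsf{MSE}/R\to\alpha_*^2$ in probability.*

*(c) The choice $\kappa_c$ has $\alpha\to\alpha_c$ and $\mathsf{MSE}/R\to\alpha_c^2$ in probability.*

*Thus $\kappa_c$ is optimal to first order among these choices if and only if $\lambda\ge\frac12\log(4/\mathrm e)$. Otherwise its efficiency is*

$$\alpha_*^2/\alpha_c^2=(2/\alpha_*)^2\mathrm e^{2-4/\alpha_*}\in[4/\mathrm e^2,1).$$

**Proof.** See Appendix. □

Our results concern linear fitting with the von Mises kernel, conditionally on the design. They do not cover $\alpha\to0$, or $d/\kappa$ bounded away from zero.

## 4. Numerical illustration

The second simulation model of Di Marzio et al. (2009) is

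$$m(\boldsymbol\theta)=\frac1d\sum_i\sin\theta_i+\frac1{d(d-1)}\sum_{i\ne j}\cos\theta_i\cos\theta_j .$$

It has $\sigma^2=1/2$, and $f$ is a product of von Mises densities with zero mean and unit concentration. Take $\boldsymbol\theta=\boldsymbol 0$. Then $\operatorname{tr}\boldsymbol H_m(\boldsymbol 0)=-2$, and we may take $L=5/d$. Moreover $\|\boldsymbol H_m(\boldsymbol u)-\boldsymbol H_m(\boldsymbol 0)\|=O(|\boldsymbol u|/d)$ and $\mathrm e^{-|\boldsymbol u|^2/2}\le f(\boldsymbol u)/f(\boldsymbol 0)\le1$. Hence (iii) holds, and (iv) follows from (i).

Suppose that $d\le2\log n/\log\log n$ and that $d^2/\log n$ has a limit in $(0,\infty]$. By Remark 2, Corollary 1 applies with $\lambda=4\lim(\log n)/d^2$. The classical concentration is therefore suboptimal exactly when

$$\lim\frac{d^2}{\log n}>\frac{8}{\log(4/\mathrm e)}\approx20.7 .$$

The table evaluates the limits in Corollary 1. It does not report simulations.

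| $\lim d^2/\log n$ | 20.7 | 30.5 | 55.5 | 172.8 | $\infty$ |
|---|---|---|---|---|---|
| optimal $\alpha_*$ | 2 | 1.75 | 1.5 | 1.25 | 1 |
| classical $\alpha_c$ | 2 | 1.766 | 1.570 | 1.424 | 1.359 |
| efficiency of $\kappa_c$ | 1 | 0.982 | 0.913 | 0.771 | 0.541 |

## Appendix

Passing to subsequences, we may assume that $\alpha\to\alpha_0\in(0,\infty]$ and that either $d\to\infty$ or $d$ is constant. In the latter case $\alpha_0=\infty$. The letters $C,c$ denote positive constants that do not depend on $n$. We abbreviate "with probability tending to one" to w.h.p.

**Notation.** Put $\nu:=d/2$, $\tau:=\nu/\alpha$ and $\Lambda(t):=(t/\tau)^\nu$ for $t\ge0$. Let $Z$ have the Gamma$(\nu,1)$ law, so that $2Z\sim\chi_d^2$. Then

$$N=\Gamma(\nu+1)\tau^{-\nu},\qquad\int_0^\infty \mathrm e^{-kt}g(t)\,\mathrm d\Lambda(t)=Nk^{-\nu}\,\mathsf Eg(Z/k).\tag{1}$$

If $d\to\infty$, Stirling's formula gives $N\sim\sqrt{\pi d}\,(\alpha/\mathrm e)^\nu$.

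Let $\boldsymbol U_i\in[-\pi,\pi)^d$ represent $\boldsymbol\Theta_i-\boldsymbol\theta$, and set

$$X_{ij}:=2\sqrt\kappa\sin(U_{ij}/2),\qquad \xi_{ij}:=\sqrt\kappa\sin U_{ij}=X_{ij}\{1-X_{ij}^2/(4\kappa)\}^{1/2},$$

$$T_i:=|\boldsymbol X_i|^2/2,\qquad\rho_i:=T_i/\nu,\qquad\boldsymbol z_i:=(1,\boldsymbol\xi_i^{\mathsf T})^{\mathsf T}.$$

Then $w_i=\mathrm e^{-T_i}$ and $|\boldsymbol X_i|\le\sqrt\kappa\,|\boldsymbol U_i|\le\pi|\boldsymbol X_i|/2$. With $\boldsymbol e_1$ the first coordinate vector of $\mathbb R^{d+1}$,

$$\hat m(\boldsymbol\theta;\kappa)=\sum_i\ell_iY_i,\qquad \ell_i:=w_i\boldsymbol z_i^{\mathsf T}\Big(\sum_jw_j\boldsymbol z_j\boldsymbol z_j^{\mathsf T}\Big)^{-1}\boldsymbol e_1 .$$

The $\ell_i$ do not change if the weights, or the slope columns, are multiplied by a positive constant. They satisfy $\sum_i\ell_i\boldsymbol z_i=\boldsymbol e_1$, and $\mathcal V=\sum_i\ell_i^2\sigma^2(\boldsymbol\Theta_i)$.

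**Near and far points.** Call $i$ *near* if $\rho_i\le M$, and *far* otherwise. Let $\delta$ be $(Md/\kappa)^{1/2}$ plus the supremum in (iv) taken with $3M$ in place of $M$. We let $M=M_n\to\infty$ as slowly as needed. In particular $M\delta\to0$, and $M\le d$ if $d\to\infty$.

The Jacobian of $\boldsymbol X_i\mapsto\boldsymbol U_i$ is $\kappa^{-\nu}\prod_j\{1-X_{ij}^2/(4\kappa)\}^{-1/2}$. Hence $\boldsymbol X_i$ has density $f(\boldsymbol\theta)\kappa^{-\nu}\{1+O(\delta)\}$ on $\{|\boldsymbol x|^2\le Md\}$. This has two consequences.

- The mean counting measure of the $T_i$ on $[0,M\nu]$ is $\{1+O(\delta)\}\mathrm d\Lambda$.
- Given $\boldsymbol T:=(T_1,\dots,T_n)$, the $\boldsymbol X_i$ are independent. Each near one has density $1+O(\delta)$ with respect to the uniform law on the sphere of radius $(\rho_id)^{1/2}$.

For far points, use $(1+2t)^2\mathrm e^{-t/2}\le C\mathrm e^{-M\nu/4}$ for $t>M\nu$, together with $T_i\ge2\kappa|\boldsymbol U_i|^2/\pi^2$ and (iii). This gives

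$$\mathsf E\sum_{\rm far}w_i(1+|\boldsymbol X_i|^2)^2\le N\epsilon_n,\qquad\epsilon_n:=C^d\mathrm e^{-Md/8}.\tag{2}$$

Note that $K^d\epsilon_n\to0$ for every constant $K$.

**Conditional moments.** For near $i$, any vector $\boldsymbol v$ and any symmetric $\boldsymbol A$ with $\|\boldsymbol A\|\le1$,

$$\big\|\mathsf E(\boldsymbol z_i\boldsymbol z_i^{\mathsf T}\mid\boldsymbol T)-\operatorname{diag}(1,\rho_i\boldsymbol I)\big\|\le C\delta(1+\rho_i),\tag{3}$$

$$\mathsf E\{(\boldsymbol X_i^{\mathsf T}\boldsymbol A\boldsymbol X_i-\rho_i\operatorname{tr}\boldsymbol A)^2\mid\boldsymbol T\}\le C\rho_i^2d,\tag{4}$$

$$\mathsf E(\mathrm e^{\boldsymbol v^{\mathsf T}\boldsymbol y}\mid\boldsymbol T)\le2\mathrm e^{\rho_i|\boldsymbol v|^2/2}\quad\text{for }\boldsymbol y=\boldsymbol\xi_i\text{ and for }\boldsymbol y=(\boldsymbol X_i-\boldsymbol\xi_i)/\delta.\tag{5}$$

By the density bound, it is enough to check these under the uniform law.

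For (3), the coordinates of $\boldsymbol\xi_i$ are then exchangeable and sign-symmetric, and $|X_{ij}-\xi_{ij}|\le\delta|X_{ij}|$. For (4), the quadratic form has mean $\rho_i\operatorname{tr}\boldsymbol A$ and variance at most $2\rho_i^2\operatorname{tr}\boldsymbol A^2$. For (5), both choices have $|y_j|\le|X_{ij}|$, so averaging over signs gives

$$\mathsf E\mathrm e^{\boldsymbol v^{\mathsf T}\boldsymbol y}=\mathsf E\prod_j\cosh(v_jy_j)\le\mathsf E\prod_j\cosh(v_jX_{ij})=\mathsf E\mathrm e^{\boldsymbol v^{\mathsf T}\boldsymbol X_i}.$$

Finally, the even moments of $\boldsymbol v^{\mathsf T}\boldsymbol X_i$ are at most those of a centred normal variable with variance $\rho_i|\boldsymbol v|^2$.

**Representation of the bias.** Define

$$h_i:=\frac{2\kappa}{dL}\Big\{m(\boldsymbol\Theta_i)-m(\boldsymbol\theta)-\sum_j\partial_jm(\boldsymbol\theta)\sin U_{ij}\Big\},\qquad\bar h:=\frac{\operatorname{tr}\boldsymbol H_m(\boldsymbol\theta)}{dL}\in[-1,1].$$

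Then $\mathcal B=\{dL/(2\kappa)\}\sum_i\ell_ih_i$. By periodicity, $\partial_jm$ vanishes somewhere on each $j$th coordinate circle, so $|\partial_jm|\le\pi L$. Taylor's formula, the bound $|u-\sin u|\le|u|^3/6$ and (iv) now give

$$|h_i|\le C\rho_i\ \text{ for all }i,\qquad h_i=\frac{\boldsymbol X_i^{\mathsf T}\boldsymbol H_m(\boldsymbol\theta)\boldsymbol X_i}{dL}+O(\delta\rho_i)\ \text{ for near }i.\tag{6}$$

Theorem 2(a) amounts to $\sum_i\ell_ih_i=\max(1,1/\alpha_0)\bar h+o_p(1)$.

**Proof of Theorem 1.** We have $\Lambda(\tau+y)\le\mathrm e^{\alpha y}$ for $y\ge-\tau$. Hence, for $y>0$ and large $n$,

$$\mathsf P(\min_iT_i\le\tau-y)\le2\mathrm e^{-\alpha y},\qquad\text{and so}\qquad\max_iw_i=O_p(\mathrm e^{-\tau}).\tag{7}$$

(a) Fix $y>0$ and let $S:=\sum_iw_i^k\mathbb 1\{\tau-y<T_i\le M\nu\}$. By (1),

$$\mathsf ES=Nk^{-\nu}[\mathsf P\{Z>k(\tau-y)\}+o(1)],\qquad \operatorname{Var}S\le\mathrm e^{k(y-\tau)}\mathsf ES.$$

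Consider

$$\frac{\mathrm e^{-k\tau}}{Nk^{-\nu}}=\frac{(k\tau)^\nu\mathrm e^{-k\tau}}{\Gamma(\nu+1)}\qquad\text{and}\qquad\mathsf P\{k(\tau-y)<Z\le k\tau\}.$$

If $d\to\infty$, the first quantity is at most $(2\pi\nu)^{-1/2}$, and the second tends to zero by the central limit theorem. If $d$ is constant, both tend to zero because $\tau\to0$. Chebyshev's inequality gives $S=Nk^{-\nu}\{\mathsf P(Z>k\tau)+o_p(1)\}$. Far points are negligible by (2). Now use (7) and let $y\to\infty$.

(b) Here $d\to\infty$. Let $F_n(t):=n\mathsf P(T_1\le t)$, and let $T_{(1)}<T_{(2)}<\cdots$ be the ordered $T_i$. The variables $F_n(T_{(j)})$ are $n$ times uniform order statistics, so any finite number of them converge jointly to the $\Pi_j$. Also $F_n(\tau+y)\to\mathrm e^{\alpha_0y}$ for each real $y$. Therefore the $T_{(j)}-\tau$ converge jointly to the $\alpha_0^{-1}\log\Pi_j$.

It remains to control the tail of the sum for $k>\alpha_0$. Integration by parts gives

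$$\mathsf E\sum_{{\rm near},\,T_i>\tau+y}\mathrm e^{-k(T_i-\tau)}\le2k\int_y^\infty\mathrm e^{-(k-\alpha)t}\mathrm dt,$$

which is small for large $y$, uniformly in large $n$. Far points contribute $O_p(\mathrm e^{k\tau}N\epsilon_n)=o_p(1)$, because $\mathrm e^{k\tau}N\le C^d$. □

**Proof of Theorem 2 when $\alpha_0>1$.** Put $\eta:=\mathrm e^{-\tau}/N$. Since $\Gamma(\nu+1)\ge(\nu/\mathrm e)^\nu$, we have $\eta\le(\alpha^{-1}\mathrm e^{1-1/\alpha})^\nu$. Thus $d^3\eta\to0$, and we choose $M$ so that $M^4d^3\eta\to0$.

By Theorem 1(a) and (2), $\sum_{\rm near}w_i=N\{1+o_p(1)\}$. The same truncation argument gives $\sum_{\rm near}w_i\rho_i=N\{1+o_p(1)\}$. Indeed, after division by $N$, the truncated sum has mean $\mathsf E[(Z/\nu)\mathbb 1\{\tau-y<Z\le M\nu\}]+o(1)\to1$ and variance $O(M\eta)$. With $p_i:=w_i/\sum_{\rm near}w_j$, and using (7), we obtain

$$\sum_{\rm near}p_i=1,\qquad\sum_{\rm near}p_i\rho_i=1+o_p(1),\qquad\sum_{\rm near}p_i^2=O_p(\eta).$$

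Let $\hat{\boldsymbol G}:=\sum_ip_i\boldsymbol z_i\boldsymbol z_i^{\mathsf T}$ and $\bar{\boldsymbol G}:=\sum_{\rm near}p_i\mathsf E(\boldsymbol z_i\boldsymbol z_i^{\mathsf T}\mid\boldsymbol T)$. By (3), $\|\bar{\boldsymbol G}-\boldsymbol I\|=o_p(1)$ and $|\bar{\boldsymbol G}\boldsymbol e_1-\boldsymbol e_1|=O_p(\delta)$.

Given $\boldsymbol T$, the near part of $\hat{\boldsymbol G}-\bar{\boldsymbol G}$ has expected squared Frobenius norm at most $(1+Md)^2\sum_{\rm near}p_i^2$. Together with (2), this gives $\|\hat{\boldsymbol G}-\bar{\boldsymbol G}\|=O_p(Md\sqrt\eta+\epsilon_n)$. So $\hat{\boldsymbol G}$ is invertible w.h.p., and

$$\ell_i=p_i(1+\Delta_i),\qquad\Delta_i:=\boldsymbol z_i^{\mathsf T}(\boldsymbol\gamma+\boldsymbol\gamma'),$$

where

$$\boldsymbol\gamma:=\bar{\boldsymbol G}^{-1}\boldsymbol e_1-\boldsymbol e_1=O_p(\delta),\qquad\boldsymbol\gamma':=(\hat{\boldsymbol G}^{-1}-\bar{\boldsymbol G}^{-1})\boldsymbol e_1=O_p(Md\sqrt\eta+\epsilon_n).$$

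The vector $\boldsymbol\gamma$ is a function of $\boldsymbol T$. For near $i$ we therefore have $\mathsf E\{(\boldsymbol z_i^{\mathsf T}\boldsymbol\gamma)^2\mid\boldsymbol T\}\le CM|\boldsymbol\gamma|^2$, while $(\boldsymbol z_i^{\mathsf T}\boldsymbol\gamma')^2\le(1+Md)|\boldsymbol\gamma'|^2$. Hence, for any probability weights $q_i$ on the near points that depend only on $\boldsymbol T$,

$$\sum_{\rm near}q_i\Delta_i^2=O_p(M\delta^2+M^3d^3\eta+Md\epsilon_n^2)=o_p(1/M).\tag{8}$$

For far points, $|\ell_i|\le2p_i|\boldsymbol z_i|$ w.h.p.

*Bias.* By (2) and (6), $\sum_{\rm far}|\ell_ih_i|=O_p(\epsilon_n)$. By (6), and (8) with $q_i=p_i$,

$$\sum_{\rm near}|\ell_i-p_i||h_i|\le C\Big(\sum_{\rm near}p_i\Delta_i^2\Big)^{1/2}\Big(M\sum_{\rm near}p_i\rho_i\Big)^{1/2}=o_p(1).$$

Given $\boldsymbol T$, the sum $\sum_{\rm near}p_ih_i$ has mean $\{\bar h+O(\delta)\}\sum_{\rm near}p_i\rho_i$ and variance at most $CM^2\sum_{\rm near}p_i^2=o_p(1)$. This proves (a).

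*Variance.* Taking $q_i\propto p_i^2$ in (8) gives $\sum_{\rm near}\ell_i^2=\{1+o_p(1)\}\sum_{\rm near}p_i^2$. Next,

$$\max_{\rm far}p_i\le\min_{\rm near}p_i\le\sum_{\rm near}p_i^2,$$

so (2) yields $\sum_{\rm far}(\ell_i^2+p_i^2)=O_p(\epsilon_n)\sum_{\rm near}p_i^2$. With (iii) and (iv) we conclude that

$$\mathcal V/\sigma^2(\boldsymbol\theta)=\{1+o_p(1)\}N^{-2}\sum_iw_i^2 .\tag{9}$$

The expansion in (b) follows from Theorem 1(a). The stated equivalence follows from the central limit theorem for $\chi^2_d$ if $d\to\infty$. If $d$ is constant, both sides of the equivalence hold.

If $\alpha_0<\infty$, Stirling's formula gives

$$N^2\mathrm e^{2\tau}\sim\pi d\,\mathrm e^{d(\log\alpha+1/\alpha-1)},\qquad\mathcal V_0/\sigma^2(\boldsymbol\theta)\sim(\pi d)^{-1/2}(2\alpha/\mathrm e)^{-d/2}.\tag{10}$$

Part (c) follows from (9), (10) and Theorem 1(b). Part (e) follows from (c) if $\alpha_0<2$, and from (b) if $\alpha_0>2$. If $\alpha_0=2$, part (b) gives the upper bound on $\mathcal V$, and $\sum_iw_i^2\ge\max_iw_i^2$ with Theorem 1(b) gives the lower bound. □

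The remaining case uses two standard facts about random matrices.

**(R1)** Let $\boldsymbol y_i\in\mathbb R^D$ be independent, with $\mathsf E\mathrm e^{\boldsymbol v^{\mathsf T}\boldsymbol y_i}\le C_0\mathrm e^{C_0|\boldsymbol v|^2}$ for all $\boldsymbol v$, and let $a_i\in[0,1]$. Then, with probability at least $1-2\mathrm e^{-D}$,

$$\Big\|\sum_ia_i(\boldsymbol y_i\boldsymbol y_i^{\mathsf T}-\mathsf E\boldsymbol y_i\boldsymbol y_i^{\mathsf T})\Big\|\le C\Big\{\Big(D\sum_ia_i\Big)^{1/2}+D\Big\},$$

where $C$ depends only on $C_0$. This is Bernstein's inequality for the sub-exponential variables $(\boldsymbol v^{\mathsf T}\boldsymbol y_i)^2$, with a union bound over a $1/4$-net of at most $9^D$ unit vectors (Vershynin, 2012, Proposition 5.16 and Lemmas 5.2 and 5.4).

**(R2)** For $k\le d$, the singular values of a $d\times k$ standard Gaussian matrix lie in $[\sqrt d-\sqrt k-t,\sqrt d+\sqrt k+t]$ with probability at least $1-2\mathrm e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35).

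**Proof of Theorem 2 when $\alpha_0\le1$.** Here $d\to\infty$. Put $D:=d+1$ and $\psi(w):=w/(1+w)$.

*Step 1: only a thin shell matters.* Let $F(b):=\int_0^\infty\psi(\mathrm e^{b-t})\,\mathrm d\Lambda(t)$, and define $b$ by $F(b)=d$. If $b>0$ then $d\ge\Lambda(b)/2$. So in all cases

$$b\le\tau(2d)^{1/\nu}=\tau+O(\log d).$$

We have $\psi(w)\le w^{\alpha_0}$. By (1), the measure $\mathrm e^{\alpha_0(b-t)}\mathrm d\Lambda(t)$ is $\Omega$ times the law of $Z/\alpha_0$, where

$$\Omega:=\mathrm e^{\alpha_0b}N\alpha_0^{-\nu}=\exp\{\alpha_0b-\nu+o(d)\}.$$

Thus $d\le\Omega$. With the upper bound on $b$, this forces $\alpha_0b/\nu\to1$ and $\Omega=\mathrm e^{o(d)}$. For fixed real $y$ and fixed $\zeta\in(0,1)$, Chernoff's bound now gives

$$\int_{|\alpha_0t/\nu-1|>\zeta}\psi(\mathrm e^{b+y-t})\,\mathrm d\Lambda(t)\le\mathrm e^{\alpha_0y}\,\Omega\,\mathsf P(|Z/\nu-1|>\zeta)\le\mathrm e^{-cd}.\tag{11}$$

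On any shell $\alpha_0t/\nu=1+o(1)$, we have $\Lambda'(t+y)/\Lambda'(t)=(1+y/t)^{\nu-1}\to\mathrm e^{\alpha_0y}$ uniformly. Substituting $t\mapsto t+y$ and using (11), we find that $F(b+y)/d\to\mathrm e^{\alpha_0y}$.

Put $\omega_i:=\mathrm e^bw_i$ and $\mathcal S:=\{i:|\alpha_0\rho_i-1|\le\zeta_n\}$. If $\zeta_n\to0$ slowly enough, then

$$\frac1d\sum_{\mathcal S}\psi(q\omega_i)\to q^{\alpha_0}\quad\text{in probability, for every }q>0,\tag{12}$$

$$\sum_{i\notin\mathcal S}\omega_i(1+|\boldsymbol X_i|^2)^2=O_p(\mathrm e^{-\sqrt d}),\qquad\sum_{\mathcal S}\omega_i=O_p(d^C),\qquad|\mathcal S|=O_p(\mathrm e^{o(d)}).\tag{13}$$

For (12), the sum has mean $dq^{\alpha_0}\{1+o(1)\}$, and its variance is at most its mean.

For the first bound in (13), take $\zeta$ fixed and consider three groups of points.

- W.h.p. no point has $\alpha_0\rho_i<1-\zeta$, since $\Lambda\{(1-\zeta)\nu/\alpha_0\}\to0$.
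- Near points with $\alpha_0\rho_i>1+\zeta$ have $\omega_i\le1$, and hence $\omega_i\le2\psi(\omega_i)$. By (11) they contribute $O_p(d^4\mathrm e^{-cd})$.
- Far points contribute $O_p(\mathrm e^bN\epsilon_n)=O_p(\mathrm e^{-d})$.

A diagonal argument then supplies $\zeta_n$. The second bound in (13) follows from (12) and $\max_i\omega_i=O_p(\mathrm e^{b-\tau})=O_p(d^C)$. The third follows from $\mathsf E|\mathcal S|\le2\Lambda\{(1+\zeta_n)\nu/\alpha_0\}$.

In Steps 2–4 we condition on $\boldsymbol T$. Passing to a further subsequence, we may assume that (12) holds almost surely for all rational $q$. By monotonicity it then holds locally uniformly in $q$.

Redefine $\boldsymbol z_i:=(1,\sqrt{\alpha_0}\,\boldsymbol\xi_i^{\mathsf T})^{\mathsf T}$. By (3)–(5), the $\boldsymbol z_i$, $i\in\mathcal S$, are independent and satisfy the hypothesis of (R1). Uniformly in $i\in\mathcal S$, they also satisfy

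$$|\boldsymbol z_i|^2\le Cd,\qquad\|\mathsf E\boldsymbol z_i\boldsymbol z_i^{\mathsf T}-\boldsymbol I\|\to0,\qquad\sup_{\|\boldsymbol A\|\le1}\mathsf E(\boldsymbol z_i^{\mathsf T}\boldsymbol A\boldsymbol z_i-\operatorname{tr}\boldsymbol A)^2=o(d^2).\tag{14}$$

*Step 2: two spectral bounds.* For $s\in[0,1]$ let

$$\boldsymbol G_s:=\sum_{\mathcal S}\frac{\omega_i}{1+s\omega_i}\boldsymbol z_i\boldsymbol z_i^{\mathsf T}.$$

Fix a large constant $K\ge1$ and apply (R1) with $a_i=\psi(K\omega_i)$. By (12), w.h.p. the smallest eigenvalue of $\sum_{\mathcal S}a_i\boldsymbol z_i\boldsymbol z_i^{\mathsf T}$ is at least $\{K^{\alpha_0}/2-C(K^{\alpha_0/2}+1)\}d\ge d$. Since $\omega_i/(1+s\omega_i)\ge a_i/K$, w.h.p.

$$\boldsymbol G_s\succeq(d/K)\boldsymbol I\quad\text{for all }s\in[0,1].\tag{15}$$

Next we show that, w.h.p., every $\boldsymbol c\in\mathbb R^{\mathcal S}$ satisfies

$$\sum_{\mathcal S}c_i\boldsymbol z_i=\boldsymbol 0\quad\Longrightarrow\quad|\boldsymbol c|^2\le C\sum_{\mathcal S}c_i^2/\omega_i .\tag{16}$$

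Let $\mathcal J:=\{i\in\mathcal S:\omega_i>K\}$. For $K$ large, $|\mathcal J|\le2\sum_{\mathcal S}\psi(\omega_i/K)\le d/4$.

Under the uniform laws on the spheres we can write $\boldsymbol X_i=(\rho_id)^{1/2}\boldsymbol g_i/|\boldsymbol g_i|$, with $\boldsymbol g_i$ independent and standard Gaussian. By (R2), outside an event of probability $2\mathrm e^{-d/32}$, the matrix with columns $\boldsymbol g_i$, $i\in\mathcal J$, has its singular values in $[\sqrt d/4,7\sqrt d/4]$. In particular $|\boldsymbol g_i|\le7\sqrt d/4$, and so

$$\sqrt{\alpha_0}\,\Big|\sum_{\mathcal J}c_i\boldsymbol X_i\Big|\ge\sqrt d\,|\boldsymbol c_{\mathcal J}|/8\quad\text{for all }\boldsymbol c .$$

The true joint law of these $\boldsymbol X_i$ has density at most $(1+C\delta)^{d/4}=\mathrm e^{o(d)}$ with respect to the uniform one. Hence the last inequality holds w.h.p. under the true law as well. By (5) and (R1), w.h.p. $|\sum_{\mathcal J}c_i(\boldsymbol X_i-\boldsymbol\xi_i)|\le C\delta\sqrt d\,|\boldsymbol c_{\mathcal J}|$ for all $\boldsymbol c$. Therefore $|\sum_{\mathcal J}c_i\boldsymbol z_i|\ge\sqrt d\,|\boldsymbol c_{\mathcal J}|/10$.

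Outside $\mathcal J$ we have $\omega_i\le(1+K)\psi(\omega_i)$. So (R1) and (12) give $\|\sum_{\mathcal S\setminus\mathcal J}\omega_i\boldsymbol z_i\boldsymbol z_i^{\mathsf T}\|\le Cd$ w.h.p. If $\sum_{\mathcal S}c_i\boldsymbol z_i=\boldsymbol 0$, it follows that

$$\frac{d\,|\boldsymbol c_{\mathcal J}|^2}{100}\le\Big|\sum_{\mathcal S\setminus\mathcal J}c_i\boldsymbol z_i\Big|^2\le Cd\sum_{\mathcal S}c_i^2/\omega_i .$$

Since $c_i^2\le Kc_i^2/\omega_i$ outside $\mathcal J$, this proves (16).

*Step 3: a deterministic equivalent.* Put $\Phi(s):=\boldsymbol e_1^{\mathsf T}\boldsymbol G_s^{-1}\boldsymbol e_1$. We claim that, for fixed $s\in(0,1]$,

$$d\,\Phi(s)\to q(s)\ \text{ in probability},\qquad\text{where }q(s)\{q(s)+s\}^{\alpha_0-1}=1.\tag{17}$$

The root is unique because $q(q+s)^{\alpha_0-1}$ increases strictly from $0$ to $\infty$. We use the leave-one-out resolvent method of Silverstein and Bai (1995). See El Karoui et al. (2013) for leave-one-out arguments in high-dimensional regression.

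Now let $a_i:=\omega_i/(1+s\omega_i)$. Then $a_i\le1/s$, and $\sum_{\mathcal S}a_i=O(d)$ by (12). Fix $\mu>0$, put $\boldsymbol Q:=(\boldsymbol G_s/D+\mu\boldsymbol I)^{-1}$, and let $\boldsymbol Q_i$ be the same matrix with the $i$th term omitted. In this step constants may depend on $s$ and $\mu$. The Sherman–Morrison formula gives, for unit $\boldsymbol v$,

$$0\le\operatorname{tr}(\boldsymbol Q_i-\boldsymbol Q)\le Ca_i,\qquad0\le\boldsymbol v^{\mathsf T}(\boldsymbol Q_i-\boldsymbol Q)\boldsymbol v\le a_i(\boldsymbol v^{\mathsf T}\boldsymbol Q_i\boldsymbol z_i)^2/D .$$

Linear forms in $\boldsymbol z_i$ with bounded coefficient vectors have bounded fourth moments. By the Efron–Stein inequality, both $\operatorname{tr}\boldsymbol Q/D$ and $\boldsymbol v^{\mathsf T}\boldsymbol Q\boldsymbol v$ therefore have variance at most $C\sum_{\mathcal S}a_i^2/D^2\to0$. Put $\bar q:=\mathsf E\operatorname{tr}\boldsymbol Q/D\le1/\mu$. By (14), $\boldsymbol z_i^{\mathsf T}\boldsymbol Q_i\boldsymbol z_i/D-\bar q\to0$ in mean square, uniformly in $i$.

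From $\boldsymbol Q(\boldsymbol G_s/D+\mu\boldsymbol I)=\boldsymbol I$ we obtain

$$1=\mu\,\boldsymbol v^{\mathsf T}\boldsymbol Q\boldsymbol v+\sum_{\mathcal S}\frac{a_i}{D}\,\frac{(\boldsymbol v^{\mathsf T}\boldsymbol Q_i\boldsymbol z_i)(\boldsymbol z_i^{\mathsf T}\boldsymbol v)}{1+a_i\boldsymbol z_i^{\mathsf T}\boldsymbol Q_i\boldsymbol z_i/D}.$$

Take expectations. By the Cauchy–Schwarz inequality, replacing each denominator by $1+a_i\bar q$ costs $o(1)$ in total. Each numerator has mean $\mathsf E\boldsymbol v^{\mathsf T}\boldsymbol Q\boldsymbol v+o(1)$. Moreover,

$$\frac{a_i}{1+a_i\bar q}=\frac{\psi\{(s+\bar q)\omega_i\}}{s+\bar q}.$$

So (12) gives, uniformly in unit $\boldsymbol v$,

$$1=\mathsf E(\boldsymbol v^{\mathsf T}\boldsymbol Q\boldsymbol v)\{\mu+(s+\bar q)^{\alpha_0-1}\}+o(1).$$

Averaging over an orthonormal basis shows that $\bar q$ tends to the root $q_\mu$ of $\mu q+q(q+s)^{\alpha_0-1}=1$. Taking $\boldsymbol v=\boldsymbol e_1$ then shows that $\boldsymbol e_1^{\mathsf T}\boldsymbol Q\boldsymbol e_1\to q_\mu$ in probability. By (15), w.h.p. $\boldsymbol Q\preceq D\boldsymbol G_s^{-1}\preceq(1+2K\mu)\boldsymbol Q$. Letting $\mu\to0$ proves (17).

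*Step 4: the variance as a derivative.* For $s\in[0,1]$ and $i\in\mathcal S$, let

$$\ell_i^{(s)}:=\frac{\omega_i}{1+s\omega_i}\boldsymbol z_i^{\mathsf T}\boldsymbol G_s^{-1}\boldsymbol e_1 .$$

The vector $\boldsymbol\ell^{(s)}$ minimizes $\sum_{\mathcal S}(\omega_i^{-1}+s)c_i^2$ subject to $\sum_{\mathcal S}c_i\boldsymbol z_i=\boldsymbol e_1$, and the minimum is $\Phi(s)$. For $0<s\le1/2$, using each of $\boldsymbol\ell^{(s)}$ and $\boldsymbol\ell^{(2s)}$ as a competitor in the other problem gives

$$|\boldsymbol\ell^{(2s)}|^2\le\Psi_s\le|\boldsymbol\ell^{(s)}|^2,\qquad\Psi_s:=\{\Phi(2s)-\Phi(s)\}/s .$$

The vector $\boldsymbol c:=\boldsymbol\ell^{(0)}-\boldsymbol\ell^{(s)}$ satisfies $\sum c_i\boldsymbol z_i=\boldsymbol 0$. Hence $\sum c_i\ell_i^{(0)}/\omega_i=0$ and $\sum c_i\ell_i^{(s)}(\omega_i^{-1}+s)=0$. Subtracting gives $\sum c_i^2/\omega_i=s\sum c_i\ell_i^{(s)}$.

By (16), w.h.p. $|\boldsymbol\ell^{(0)}-\boldsymbol\ell^{(s)}|\le Cs|\boldsymbol\ell^{(s)}|$ for all $s\in[0,1]$, with $C$ independent of $s$. So, for small $s$,

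$$(1-Cs)^2\Psi_s\le|\boldsymbol\ell^{(0)}|^2\le(1+2Cs)^2\Psi_s .$$

Implicit differentiation in (17) gives $q(0)=1$ and $q'(0)=1/\alpha_0-1$. Letting first $n\to\infty$ and then $s\to0$, we obtain

$$d\,|\boldsymbol\ell^{(0)}|^2\to1/\alpha_0-1\quad\text{in probability.}\tag{18}$$

By dominated convergence, (15) and (18) also hold without conditioning on $\boldsymbol T$.

*Step 5: conclusion.* Let $\boldsymbol G:=\sum_{i=1}^n\omega_i\boldsymbol z_i\boldsymbol z_i^{\mathsf T}\succeq\boldsymbol G_0$. By (15) and (13), $\boldsymbol G$ is invertible w.h.p., and $\|\boldsymbol G^{-1}-\boldsymbol G_0^{-1}\|=O_p(\mathrm e^{-\sqrt d})$. Using (13) again,

$$\sum_{\mathcal S}|\ell_i-\ell_i^{(0)}|+\sum_{i\notin\mathcal S}|\ell_i|(1+\rho_i)=O_p(d^C\mathrm e^{-\sqrt d}).\tag{19}$$

Part (d) follows from (18), (19), (iii) and (iv).

For (a), note that $\sum_{\mathcal S}\ell_i^{(0)}=1$ and $1/\psi(\omega)=1+1/\omega$. The Cauchy–Schwarz inequality gives

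$$\Big(\sum_{\mathcal S}\ell_i^{(0)}h_i-\frac{\bar h}{\alpha_0}\Big)^2\le\big\{|\boldsymbol\ell^{(0)}|^2+\Phi(0)\big\}\sum_{\mathcal S}\psi(\omega_i)\Big(h_i-\frac{\bar h}{\alpha_0}\Big)^2 .$$

The first factor is $O_p(1/d)$ by (15) and (18). The second is $o_p(d)$ by (4), (6) and (12). Together with (19) and (6), this proves (a).

For (b), the second relation in (10) and $2\alpha_0<\mathrm e$ show that $\mathcal V_0/\sigma^2(\boldsymbol\theta)\to\infty$. So $\mathcal V/\mathcal V_0\to0$ in probability, and $\mathsf P(\chi_d^2>2d/\alpha)\to0$ as well.

For (e), the upper bound on $\mathcal V$ follows from (d). The lower bound follows from $\sum_{\mathcal S}\ell_i^2\ge(\sum_{\mathcal S}\ell_i)^2/|\mathcal S|$, together with (19) and (13). □

**Proof of Corollary 1.** Every $\kappa$ for which $\alpha$ stays away from $0$ and $\infty$ gives a regular sequence. By Theorem 2(a) and (e), for any regular sequence with $\alpha\to\alpha_0$,

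$$\mathcal B^2/R=\max(\alpha,1)^2\{1+o_p(1)\},$$

and, if $\alpha_0<\infty$,

$$d^{-1}\log(\mathcal V/R)\to\lambda-\varphi(\alpha_0)\quad\text{in probability.}$$

(a) If $\max(\alpha_0,1)\ge\alpha_*$, the bias alone gives the bound. Otherwise $\varphi(\alpha_0)<\lambda$, and $\mathcal V/R\to\infty$ in probability.

(b) For fixed $\alpha>\alpha_*$ we have $\varphi(\alpha)>\lambda$, so $\mathsf{MSE}/R\to\alpha^2$ in probability. A diagonal argument gives the required sequence $\alpha\to\alpha_*$.

(c) The classical criterion is $R\alpha^2+\mathcal V_0$, and $\mathcal V_0$ is proportional to $\alpha^{-\nu}$. Its minimizer therefore satisfies $2R\alpha^2=\nu\mathcal V_0$. Taking logarithms and using Stirling's formula gives $\frac12\log(2\alpha/\mathrm e)\to\lambda$, that is, $\alpha\to\alpha_c>1$. By Theorem 2(b), $\mathcal V=O_p(\mathcal V_0)=O_p(R/d)$. Hence $\mathsf{MSE}/R\to\alpha_c^2$ in probability.

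Finally, if $\lambda\ge\varphi(2)=\frac12\log(4/\mathrm e)$, then $\alpha_*=\alpha_c$. Otherwise $\alpha_*\in[1,2)$ and $\lambda=\log\alpha_*+1/\alpha_*-1$, which gives the stated efficiency. That expression increases strictly from $4/\mathrm e^2$ to $1$ on $[1,2]$. □
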